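\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dec}{dec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\title{\bf The Limits of Collaboration in Nonconvex-Nonconcave\\ Min-Max Learning with Byzantine Agents}
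\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex-concave min-max learning, agents that sample from a common distribution learn more accurately together than alone, even when some of them are Byzantine. We determine what remains of this benefit for smooth nonconvex-nonconcave problems in dimension $d$, where the goal is a first-order equilibrium. Suppose that each of $M$ agents holds $N$ i.i.d.\ samples. Our main result is that every interactive protocol that exchanges at most $e^{cd}$ bits has worst-case error of order at least $\sqrt{d/N}$, which is the error of one agent working alone. This holds for any number of agents, even if all are honest, have unlimited computing power, and may evaluate the exact population gradient $e^{cd}$ times. When communication is unrestricted and $b<M/2$ agents are Byzantine, we show that the minimax error is of order
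\[
\sqrt{\frac1N\Big(\frac{d}{M-2b}+\log\frac{M-b}{M-2b}\Big)}.
\]
Thus a speedup is statistically possible, but it requires exponential communication, and each Byzantine agent cancels the data of one honest agent. We also treat Byzantine majorities, where the server returns a short list.
\end{abstract}

\section{Introduction}
This paper is about the stochastic two-player problem
\begin{equation}\label{eq:obj}
\min_{x\in\cX}\max_{y\in\cY}\ f(x,y)\triangleq\E_{\xi\sim\cD}[F(x,y;\xi)],
\end{equation}
where $\cX,\cY\subset\R^d$ are compact convex sets of diameter at most $D$, and the distribution $\cD$ is known only through samples. We assume that $f$ is smooth. We do not assume that it is convex in $x$ or concave in $y$, since both properties fail for generative adversarial networks \cite{gan} and adversarial training \cite{madry}. Saddle points need not exist in this generality, so we measure the quality of a point by its \emph{first-order gap}
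\begin{equation}\label{eq:gap}
\phi_f(x,y)\triangleq\max_{x'\in\cX}\langle\nabla_xf(x,y),x-x'\rangle+\max_{y'\in\cY}\langle\nabla_yf(x,y),y'-y\rangle .
\end{equation}
The zeros of $\phi_f$ are the first-order Nash equilibria \cite{nouiehed}, and at least one always exists. For smooth convex-concave functions, $\phi_f$ is small if and only if the primal-dual gap is small, with no dependence on $d$.

Adibi, Mitra, Pappas and Hassani \cite{adibi} studied the convex-concave case with $M$ agents that sample from $\cD$ and report to a server, a fraction $\alpha$ of them being Byzantine. With gradient noise of size $\sigma$, their robust extra-gradient method converges to an error of $\tilde O(\sigma D(\sqrt\alpha+1/\sqrt M))$. The term $1/\sqrt M$ is the benefit of collaboration. Their analysis needs no covering of the parameter space, so the dimension enters only through a logarithm, and they suggested building on it in the nonconvex-nonconcave setting. There is reason for optimism: nonconvex \emph{minimization} has dimension-free rates and a linear speedup in the number of honest agents, simply by splitting minibatches \cite{reddi}.

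\textbf{Objective.} We ask how much agents with identically distributed data can gain from one another on problem \eqref{eq:obj}, and how much of this gain Byzantine agents can destroy. We allow arbitrary protocols and unlimited local computation, so that the answer does not rest on the computational hardness of \eqref{eq:obj}.

\textbf{Challenges.} Communication lower bounds for equilibria usually give the parties different, adversarially chosen parts of the instance. That is impossible here. Every agent holds an unbiased estimate of the entire objective, all agents are statistically identical, and there may be arbitrarily many of them. Moreover, the agents can cheaply test any proposed point to high accuracy. A lower bound must therefore show that sampling noise alone creates exponentially many false equilibria, and that no short conversation separates them from a true one.

\textbf{Contributions.} Write $b=\alpha M$ for the number of Byzantine agents.

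$\bullet$ \emph{No speedup without exponential communication.} Theorem~\ref{thm:main} shows that any number of honest agents who exchange at most $e^{cd}$ bits need as many samples \emph{each} as a single agent does, up to a constant factor. The result survives access to exact population gradients, so no gradient aggregation rule can circumvent it.

$\bullet$ \emph{Algorithms.} Section~\ref{sec:algo} gives a two-round voting protocol that attains the single-agent rate against any Byzantine minority (Theorem~\ref{thm:pv}). It also gives a protocol with unrestricted communication that is based on overlaps between self-consistent sets of agents.

$\bullet$ \emph{The minimax rate under attack.} Theorem~\ref{thm:byz} shows that the second protocol is optimal for every $b<M/2$, including a bare honest majority. Theorem~\ref{thm:list} covers Byzantine majorities. The table lists the number of samples per agent needed for $\phi_f\le\epsilon$, in units of $\sigma^2D^2/\epsilon^2$. The entries are tight up to constants in the setting of Corollary~\ref{cor:main}.
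\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
One agent alone & $d$\\
$M$ agents, at most $e^{cd}$ bits & $d$\\
$M$ agents, unrestricted communication & $\frac{d}{M-2b}+\log\frac{M-b}{M-2b}$\\
\hline
\end{tabular}
\end{center}

\textbf{Related Work.} Four lines of research bear on our results.

$\bullet$ \emph{Distributed and Byzantine-Robust Learning.} For minimization, statistical rates under attack were obtained through covering arguments in \cite{yin}, and without dimension dependence in \cite{alistarh,karimireddy}. After \cite{adibi}, Tupitsa et al.\ \cite{tupitsa} developed Byzantine-tolerant methods for variational inequalities under monotonicity-type conditions. Without adversaries, linear speedups are known for structured classes of nonconvex min-max problems \cite{sharma}. Theorem~\ref{thm:main} shows that some such structure is necessary.

$\bullet$ \emph{Hardness of Min-Max Optimization.} Daskalakis, Skoulakis and Zampetakis \cite{dsz} proved hardness under joint constraints. For product constraints, Bernasconi and Castiglioni \cite{bc} proved PPAD-hardness, and \cite{bcch} proved that $2^{d^{\Omega(1)}}$ gradient queries are needed at inverse-polynomial accuracy. These results do not limit agents who can process their samples freely. Our construction borrows the main device of \cite{bc,bcch}, namely many copies of an imitation game with a grid of quadratic penalties. We use it to control only two scalar coordinates, which keeps all constants independent of $d$. Hiding a path in a vector field goes back to \cite{hpv}, and placing its vertices on a code goes back to \cite{rubinstein}.

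$\bullet$ \emph{Communication Complexity.} Lower bounds for finding equilibria from adversarially split inputs appear in \cite{br,gr}. Our use of several indistinguishable solutions is related to \cite{gp,gr}. The information-theoretic step in Lemma~\ref{lem:comm} is an elementary variant of arguments from \cite{jayram,shamir,braverman}.

$\bullet$ \emph{Robust Statistics.} Our upper bounds combine the median of means \cite{minsker} with chaining, a combination also used in \cite{bartl}. Learning with lists under a corrupted majority was studied in \cite{csv}. The effective number of agents in Theorem~\ref{thm:list} has the form of the generalized Singleton bound for codes \cite{st}.

\section{Problem Formulation}\label{sec:prob}
Let $\cZ=\cX\times\cY$ and $z=(x,y)$. Define $\Phi(z)=[\nabla_xf(z);-\nabla_yf(z)]$, and define $\Phi(z;\xi)$ from $F$ in the same way. For a vector $g$ and a point $w$ of a compact convex set $\mathcal W$, put
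\[
\gap(g;w)\triangleq\max_{w'\in\mathcal W}\langle g,w-w'\rangle ,
\]
so that $\phi_f(z)=\gap(\Phi(z);z)$. The gap is nonnegative, adds over the factors of a product set, and is $\operatorname{diam}(\mathcal W)$-Lipschitz in $g$. Every continuous field $\Psi$ on $\cZ$ has a point with $\gap(\Psi(z);z)=0$, by Brouwer's theorem applied to $z\mapsto\Pi_\cZ(z-\Psi(z))$. Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and $d_0$ is a sufficiently large universal constant.

\begin{assumption}\label{ass:var}
For all $z\in\cZ$, $\ \E\,\nabla F(z;\xi)=\nabla f(z)$ and $\E\|\nabla F(z;\xi)-\nabla f(z)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{ass:smooth}
For all $z,z'\in\cZ$, $\ \E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le L^2\|z-z'\|^2$.
\end{assumption}
We set $\Lambda=\log(e+LD/\sigma)$. Remark~\ref{rem:ass} treats the case in which only $f$ is smooth.

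The sets, the loss $F$ and the parameters $\sigma,L,b$ are known to everyone. Each of the $M$ agents holds $N$ independent samples from $\cD$ and may perform any computation on them. The server has no data. An unknown set of at most $b$ agents, fixed before the samples are drawn, is Byzantine. These agents know $\cD$ and all the samples, and they may collude and send arbitrary messages.

A \emph{protocol of length $B$} consists of at most $B$ steps. In each step, the public history and a shared random string determine an agent, who broadcasts one bit. Private randomness is allowed. The output $\hat z$ is a function of the public history and the shared string. The server's own messages are functions of the same information, so they are free. A protocol is \emph{unrestricted} if messages can be of any size.

\begin{problem}
Determine the smallest worst-case value of $\phi_f(\hat z)$ that a protocol can guarantee with high probability, in terms of $N$, $d$, $M$, $b$ and the communication budget.
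\end{problem}

\section{Propose-and-Vote and Overlap Decoding}\label{sec:algo}
Both of our protocols rely on an estimate of $\Phi$ that is accurate at all points simultaneously. The following lemma is proved in Section~\ref{sec:upper}.

\begin{lemma}\label{lem:unif}
Suppose Assumptions~\ref{ass:var} and \ref{ass:smooth} hold. There is a universal constant $C_1\ge1$ with the following property. For $t\ge1$ and $n\ge C_1(d\Lambda+t)$, there is an estimator $\hat\Phi$, based on $n$ samples, such that with probability at least $1-e^{-t}$,
\[
\sup_{z\in\cZ}\|\hat\Phi(z)-\Phi(z)\|\le r(n,t)\triangleq C_1\sigma\sqrt{(d\Lambda+t)/n}.
\]
\end{lemma}

In Algorithm~\ref{alg:pv}, each agent solves the problem alone, and the other agents only check its answer. An agent that finds no point in line 1 broadcasts an arbitrary point of the net.

\begin{algorithm}[h]
\caption{Propose-and-Vote (\texttt{PV})}\label{alg:pv}
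\begin{algorithmic}[1]
\Require Confidence $\delta$; $t=1+\log(M/\delta)$; $r=r(N,t)$; a smallest $(r/L)$-net of $\cZ$.
\State Agent $i$ computes $\hat\Phi_i$ from its samples and broadcasts a net point $z_i$ with $\gap(\hat\Phi_i(z_i);z_i)\le5Dr$.
\State Agent $i$ votes for every $z_j$ with $\gap(\hat\Phi_i(z_j);z_j)\le9Dr$.
\State The server outputs a proposal with more than $b$ votes.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:od} pools the data and returns at most $\ell$ points. For an honest majority we take $\ell=1$. Its parameter $a$ then equals $M-2b$, the smallest possible overlap of two sets of $M-b$ agents.

\begin{algorithm}[h]
\caption{Overlap Decoding (\texttt{OD})}\label{alg:od}
\begin{algorithmic}[1]
\Require Confidence $\delta$; list size $\ell$; $a=\lceil(M-b-b/\ell)/\ell\rceil\ge1$; $t=1+\log\big(\binom{M-b}{a}/\delta\big)$; $r=r(aN,t)$.
\State The agents upload their samples. For every set $A$ of $a$ agents, the server computes $\hat\Phi_A$ from their pooled samples.
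\State Call a set $H$ of $M-b$ agents \emph{consistent} if some continuous field $\Psi_H$ is uniformly within $r$ of $\hat\Phi_A$ for all $A\subseteq H$ with $|A|=a$.
\State Choose a maximal family of consistent sets whose pairwise intersections have fewer than $a$ elements.
\State For each $H$ in the family, output a point with $\gap(\Psi_H(z);z)=0$.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees and Lower Bounds}\label{sec:results}
In all lower bounds, $d\ge d_0$, $0<\sigma\le LD$, and $\cX=\cY$ is a cube of diameter $D$. The instances satisfy Assumptions~\ref{ass:var} and \ref{ass:smooth}, as well as $\|\nabla f\|\le LD$.

Our main result holds for a stronger class of protocols. In an \emph{oracle-assisted} protocol, any step may instead be used by the server or by an agent to learn the exact value of $\nabla f$ at a point of its choice. An agent's query may depend on its data, and only that agent sees the query and the answer.

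\begin{theorem}\label{thm:main}
For every $N\ge1$ there are a loss $F$ and a finite family of distributions with the following property. Let $M$ be arbitrary and let all agents be honest. For every oracle-assisted protocol of length at most $e^{cd}$, there is a distribution in the family under which, with probability at least $1-e^{-cd}$,
\[
\phi_f(\hat z)>c\,\sigma D\min\Big\{1,\sqrt{d/N}\Big\}.
\]
\end{theorem}

The same rate is attained with little communication, against any Byzantine minority.

\begin{theorem}\label{thm:pv}
Suppose Assumptions~\ref{ass:var} and \ref{ass:smooth} hold, $\|\nabla f\|\le LD$ on $\cZ$, $b<M/2$, and $N\ge C(d\Lambda+\log(M/\delta))$. Then \texttt{PV} has length $O(Md(\Lambda+\log N)+M^2)$, and with probability at least $1-\delta$,
\[
\phi_f(\hat z)\le C\sigma D\sqrt{\frac{d\Lambda+\log(M/\delta)}{N}}.
\]
\end{theorem}

\textbf{Discussion.} The bound on $\|\nabla f\|$ is used only to round the proposals. With $M=1$, Theorem~\ref{thm:pv} describes an agent working alone. Theorem~\ref{thm:main} then says that no number of collaborators improves the order of its worst-case error. An exact gradient is what an ideal aggregator would extract from infinitely many agents with fresh samples. Hence the guarantee of \cite{adibi} has no nonconvex-nonconcave analogue with subexponentially many iterations, for any update rule. The next result shows that the missing information is present in the agents' data.

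\begin{theorem}\label{thm:byz}
Let $b<M/2$ and $m=M-2b$.
\begin{enumerate}
\item[(i)] Put $\Gamma=\frac{d\Lambda+\log(1/\delta)}{m}+\log\frac{M-b}{m}$. If Assumptions~\ref{ass:var} and \ref{ass:smooth} hold and $N\ge C\Gamma$, then an unrestricted protocol guarantees $\phi_f(\hat z)\le C\sigma D\sqrt{\Gamma/N}$ with probability at least $1-\delta$.
\item[(ii)] For every $N$ there is a loss such that, for every unrestricted protocol, some distribution and some attack give, with probability at least $1/4$,
\[
\phi_f(\hat z)>c\,\sigma D\min\bigg\{1,\sqrt{\frac1N\Big(\frac dm+\log\frac{M-b}{m}\Big)}\bigg\}.
\]
\end{enumerate}
\end{theorem}

Solving the three theorems for $N$ gives the following.

\begin{corollary}\label{cor:main}
Let $d\ge d_0$, $1\le LD/\sigma=O(1)$, $\|\nabla f\|\le LD$ and $\epsilon<c\sigma D$. Consider the number of samples per agent needed to guarantee $\phi_f(\hat z)\le\epsilon$ with probability $7/8$.
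\begin{enumerate}
\item[(i)] Every protocol of length at most $e^{cd}$ needs $\Omega(d\sigma^2D^2/\epsilon^2)$ samples. This many suffice for one agent alone, and for \texttt{PV} whenever $b<M/2$ and $\log M=O(d)$.
\item[(ii)] For unrestricted protocols and $b<M/2$, the number is
\[
\Theta\Big(1+\frac{\sigma^2D^2}{\epsilon^2}\Big(\frac{d}{M-2b}+\log\frac{M-b}{M-2b}\Big)\Big).
\]
\end{enumerate}
\end{corollary}

When the Byzantine agents are in the majority, they can imitate several other distributions, and the server must return a list.

\begin{theorem}\label{thm:list}
Let $\ell\ge1$, and suppose that $m_\ell\triangleq\lceil M-b-b/\ell\rceil\ge1$.
\begin{enumerate}
\item[(i)] Put $\Gamma_\ell=\ell(d\Lambda+M+\log(1/\delta))/m_\ell$. If Assumptions~\ref{ass:var} and \ref{ass:smooth} hold and $N\ge C\Gamma_\ell$, then \texttt{OD} returns at most $\ell$ points, and with probability at least $1-\delta$ one of them has $\phi_f\le C\sigma D\sqrt{\Gamma_\ell/N}$.
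\item[(ii)] Let $\ell\le e^{cd}$. For every $N$ there is a loss with the following property. For every unrestricted protocol that returns at most $\ell$ points, under some distribution and some attack, with probability at least $1/(2\ell+2)$ all of them have $\phi_f>c\sigma D\min\{1,\sqrt{d/(Nm_\ell)}\}$.
\end{enumerate}
\end{theorem}
For fixed $\ell$, $\delta$ and $\Lambda$, the two bounds have the same order when $d\ge M$.

\begin{remark}[On $\alpha$ and $M$]
For $\alpha$ bounded away from $1/2$, the rate in Theorem~\ref{thm:byz} is $\sigma D\sqrt{\alpha/N+d/(NM)}$. It has the form that covering arguments produce, and the speedup continues until $M\approx d/\alpha$. When $d\ge M$, the rate is that of $M-2b$ honest agents with no adversary. In particular, if $M=2b+1$, then even unrestricted communication gives no speedup.
\end{remark}

\begin{remark}[On the assumptions]\label{rem:ass}
In our hard instances every partial derivative has variance at most $\sigma^2/d$. The lower bounds therefore also hold in the coordinate-wise noise model of \cite{adibi}. That paper assumes only that $\nabla f$ is Lipschitz. Under this weaker assumption our upper bounds hold with $\Lambda=\log(e+LD\sqrt{NM}/\sigma)$, so the rates remain tight up to a logarithm. For $N\le cd$, every sample loss in Theorem~\ref{thm:main} is itself $L$-smooth and $\sigma$-Lipschitz. Heavy tails are therefore not needed at constant accuracy.
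\end{remark}

\begin{remark}[On the scope]
Our protocols reuse each sample at many points and are not computationally efficient. A sample in the hard instances takes exponentially many bits to describe. This is unavoidable in Theorem~\ref{thm:main} when $N$ is polynomial in $d$, since the agents could otherwise upload their data. We have made no attempt to optimize the constants, and $d_0$ is very large.
\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}
We encode a long path in a smooth game so that every approximate equilibrium reveals the last vertex of the path. A sample is the game associated with a random subset of the edges. An agent with too few samples misses exponentially many edges, and each missing edge looks like the end of the path. We then show that finding the end common to all agents takes exponential communication.

A \emph{route} is a directed Hamiltonian path $P$ on $[V]=\{1,\dots,V\}$ that starts at vertex $1$. Its last vertex is $\theta(P)$. A \emph{partial route} is a subset of the edges of a route. Let $\cK=[-d^{-1/2},d^{-1/2}]^d$.

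\begin{proposition}\label{prop:hard}
There are universal constants $C_0\ge1$ and $c_0,\epsilon_0\in(0,1)$ with the following property. For $d\ge d_0$, there are an integer $V\ge e^{c_0d}$, a map $\dec:\cK^2\to[V]$, and a function $f_S:\cK^2\to\R$ for each partial route $S$, such that:
\begin{enumerate}
\item[(P1)] Every partial derivative of $f_S$ is at most $C_0/\sqrt d$ in absolute value, and $\nabla f_S$ is $C_0$-Lipschitz.
\item[(P2)] For each $z$ there is a set $\cV(z)$ of at most $C_0$ vertices, independent of $S$, such that $\nabla f_S(z)$ depends only on the edges of $S$ that touch $\cV(z)$.
\item[(P3)] If $P$ is a route and $\phi_{f_P}(z)\le\epsilon_0$, then $\dec(z)=\theta(P)$.
\end{enumerate}
\end{proposition}

The next two subsections prove this proposition.

\subsection{A field that is a gradient in all but two coordinates}
Let $k$ be a large integer, $\cC=[-k^{-1/2},k^{-1/2}]^k$ and $V=\lfloor e^{k/40000}\rfloor$. By Hoeffding's inequality and a union bound, there are corners $\chi_1,\dots,\chi_V$ of $\cC$ with $|\langle\chi_v,\chi_{v'}\rangle|\le1/100$ for $v\ne v'$. These \emph{codewords} are unit vectors. We work on $Q=\cC\times[-4,4]^2$, with points $w=(u,p,q)$.

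Fix a $C^\infty$ function $h$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Define
\[
\psi(t)=1-h\Big(\frac{64t-1}{3}\Big),\qquad s(p)=h(p+\tfrac12),\qquad
\nu(p,q)=(2s(p)-1)p-1+2h(q-1)+2h(-q).
\]
Thus $\psi(t)=1$ for $t\le1/64$ and $\psi(t)=0$ for $t\ge1/16$. The quantity $(2s(p)-1)p$ equals $|p|$ when $|p|\ge1/2$, and lies in $[-1/2,1/2]$ otherwise. Consequently,
\begin{align}
|\nu|<1/4\ &\Longrightarrow\ |p|<3/2\ \text{ and }\ -1<q<2,\label{eq:nu1}\\
|\nu|<1/4\ \text{ and }\ 0\le q\le1\ &\Longrightarrow\ |p|>1/2\ \text{ and }\ \nu=|p|-1.\label{eq:nu2}
\end{align}
One may picture $(p,q)$ as a clock that runs around the loop $\nu=0$. The vector $u$ rests at a codeword in the upper half of the loop, and moves to the next codeword in the lower half.

Given a partial route $S$, we introduce a \emph{piece} $j$ for each vertex in $[V]$ and each edge in $S$. A piece has a weight $\omega_j$ and a residual $R_j\in\R^{k+1}$:
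\[
\begin{array}{lll}
\text{vertex }1: & \omega_j=h(q), & R_j=(u-\chi_1,\ p-1),\\[2pt]
\text{vertex }v\ne1: & \omega_j=h(q), & R_j=(u-\chi_v,\ \nu),\\[2pt]
\text{edge }(v,v')\in S:\quad & \omega_j=1-h(q),\quad & R_j=\big(u-s(p)\chi_v-(1-s(p))\chi_{v'},\ \nu\big).
\end{array}
\]
The vector subtracted from $u$ is the \emph{center} of the piece. Put $\beta_j=\omega_j\psi(\|R_j\|^2)$ and $\beta=\sum_j\beta_j$, and call a piece \emph{active} if $\beta_j>0$. With $R_1$ denoting the residual of vertex $1$, define
\begin{align*}
G_S(w)&=\Big(\sum_j\beta_jR_j+h(q-2)R_1,\ \ 2\beta-1\Big)\in\R^{k+2},\\
U_S(w)&=\frac12h(q-2)\|u-\chi_1\|^2-\frac12\sum_j\omega_j\int_{\|R_j\|^2}^\infty\psi(t)\,dt .
\end{align*}
Differentiation shows that \emph{the $u$-part of $G_S$ equals $\nabla_uU_S$}.

The centers of two vertices are more than $1$ apart. The centers of two edges differ by a combination of at most four codewords. The tail of the earlier edge and the head of the later edge each occur once in it, with coefficients $\pm s$ and $\pm(1-s)$. The Gram matrix of four codewords has eigenvalues at least $0.97$, so the distance is at least $\sqrt{0.97/2}>2/3$. Hence at most one vertex and one edge have a center within $1/3$ of $u$. All other pieces contribute nothing in a neighborhood of $w$.

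This has two consequences. First, the $u$-part of $G_S$ is locally a combination of $u$ and at most four codewords. Its coefficients, the last two entries of $G_S$, and $U_S$ are locally given by one of finitely many fixed smooth functions of $p$, $q$ and the inner products of these vectors. In particular, $G_S$, its Jacobian and $\nabla U_S$ are bounded by universal constants.

Second, let $\cV_0(u)=\{v:\langle\chi_v,u\rangle\ge0.16\}$. Since $\frac12-\frac1{200}-\frac13>0.16$, every piece whose center is within $1/3$ of $u$ involves a vertex of $\cV_0(u)$. The size $n$ of this set satisfies $0.16\,n\le\|\sum_{v\in\cV_0(u)}\chi_v\|\le\sqrt{n+n^2/100}$, so $n\le64$.

\begin{lemma}\label{lem:field}
Let $P$ be a route and $\gamma=1/256$. If $\gap(G_P(w);w)<\gamma$, then $\|u-\chi_{\theta(P)}\|\le1/8$.
\end{lemma}
\begin{proof}
We first show that all active pieces have the same residual. If two are active, they are a vertex $v$ and an edge, and $0<q<1$. By \eqref{eq:nu2}, $s(p)\in\{0,1\}$, so the center of the edge is a codeword. It is within $1/2$ of $\chi_v$ and therefore equals $\chi_v$. The last entries also agree, because for $v=1$ we have $|p-1|<1/4$ and hence $\nu=p-1$. Note also that, by \eqref{eq:nu1}, only vertex $1$ can be active when $q\ge2$.

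Suppose that $q\ge3$. The $(u,p)$-part of $G_P$ is then $(1+\beta)R_1$. Testing the gap against $(\chi_1,1,q)$ gives $\|R_1\|^2<\gamma$, so $\beta=1$. Decreasing $q$ by one now shows that the gap is at least $1$, a contradiction.

Thus $q<3$. Increasing $q$ by one gives $1-2\beta<\gamma$, so $\beta>1/4$ and some piece is active. It follows that $q>-1$ and $|p|<3/2$. Decreasing $q$ by one gives $\beta<1$. Let $R$ be the common residual of the active pieces. The $(u,p)$-part of $G_P$ is $(\beta+h(q-2))R$, and the point $w-(R,0)$ lies in $Q$. Testing against it gives $\|R\|^2<4\gamma=1/64$.

Therefore $\beta$ is the total weight of the active pieces. Since $\beta<1$, we have $0<q<1$, and exactly one piece is active. By \eqref{eq:nu2} and the definition of $R_1$, we have $|p|>1/2$ and $R=(u-\chi_v,|p|-1)$ for some vertex $v$.

If $p<0$, then $v\ne1$, because vertex $1$ is inactive and no edge enters it. Both the vertex $v$ and the edge entering $v$ then have residual $R$, so both are active, which is impossible. If $p>0$ and $v\neq\theta(P)$, the same is true of $v$ and the edge leaving $v$. Hence $v=\theta(P)$.
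\end{proof}

\subsection{From the field to a game}
We now build a game in which the minimizing player is subject to $G=G_S$. The potential $U_S$ takes care of $u$. To steer $p$ and $q$ we use the following imitation game, adapted from \cite{bc,bcch}. For $\mu\in\R$ and $w',w''\in Q$, put $\zeta=w'-w''$ and
\[
T(\mu;w',w'')=\langle G(w''),\zeta\rangle+\mu\|\zeta\|^2 .
\]

\begin{lemma}\label{lem:imit}
Suppose that $\gap(G(w'');w'')\ge\gamma$, and that $\gap(\nabla_{w'}T;w')$ and $\gap(-\nabla_{w''}T;w'')$ are at most $\eta\le\gamma/2$. Then $|T|\le\eta+C/\sqrt{1+|\mu|}$. If moreover $|\mu|\le1$, then $\|\zeta\|\ge c$.
\end{lemma}
\begin{proof}
We have $\nabla_{w'}T=G(w'')+2\mu\zeta$ and $-\nabla_{w''}T=G(w'')+2\mu\zeta-G'(w'')^\top\zeta$, where $G'$ is the Jacobian. Test the first gap against $w''$ and the second against $w'$. Since $\|\zeta\|\le C$, this gives $\pm2\mu\|\zeta\|^2\le\eta+C\|\zeta\|$. Hence $\|\zeta\|\le C/\sqrt{1+|\mu|}$ and $|T|\le\eta+C\|\zeta\|$. If $|\mu|\le1$, then
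\[
\gamma\le\gap(G(w'');w'')\le\gap(\nabla_{w'}T;w')+C\|\zeta\|\le\gamma/2+C\|\zeta\|.\qedhere
\]
\end{proof}

So a sum of copies of $T$ over a grid of values of $\mu$ is small on average at an equilibrium, while its derivative $\sum\|\zeta\|^2$ under a common shift of the grid stays bounded below.

Let $K$ be a large integer. For $\iota=(i,\varsigma)\in\{p,q\}\times\{\pm1\}$, write $w_i$ and $G_i$ for the corresponding entries of $w$ and $G$, and define
\[
W_\iota(w)=\max\{\varsigma G_i(w),0\}^2,\qquad
\cT_\iota=K^{-3/4}\sum_{n=-4K}^{4K}T(K\varsigma w_i+n;\,w'_{\iota n},w''_{\iota n}),\qquad
g_S=U_S(w)+\sum_\iota W_\iota\cT_\iota .
\]
There are $J=4(8K+1)$ pairs $(w'_{\iota n},w''_{\iota n})\in Q^2$. The minimizing player controls $w$ and all the $w'_{\iota n}$. The maximizing player controls all the $w''_{\iota n}$. We call $w$ and the $w''_{\iota n}$ the \emph{probes}.

\begin{lemma}\label{lem:game}
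There is a universal $K$ such that, at every point with $\phi_{g_S}\le K^{-5}$, some probe $\tilde w$ satisfies $\gap(G(\tilde w);\tilde w)<\gamma$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $K$. Assume that no $w''_{\iota n}$ has the stated property. We show that $w$ does. With $e_i$ denoting a coordinate vector,
\begin{equation}\label{eq:grad}
\nabla_wg_S=\nabla U_S+\sum_{\iota=(i,\varsigma)}\varsigma\,W_\iota K^{1/4}\Big(\sum_n\|\zeta_{\iota n}\|^2\Big)e_i+\sum_\iota\cT_\iota\nabla W_\iota .
\end{equation}
We always have $|\cT_\iota|\le CK^{5/4}$ and $\|\nabla W_\iota\|\le C\sqrt{W_\iota}\le C$. If $W_\iota<K^{-3}$, then $\|\cT_\iota\nabla W_\iota\|\le CK^{-1/4}$.

Suppose instead that $W_\iota\ge K^{-3}$. The pair $(w'_{\iota n},w''_{\iota n})$ enters $g_S$ only through one copy of $T$, whose coefficient is at least $K^{-15/4}$. So Lemma~\ref{lem:imit} applies to every $n$ with $\eta=1/K$. The values $K\varsigma w_i+n$ are spaced one apart, and one of them lies in $[-1,1]$. Therefore
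\begin{equation}\label{eq:motor}
|\cT_\iota|\le K^{-3/4}(9+C\sqrt K)\le CK^{-1/4},\qquad\sum_n\|\zeta_{\iota n}\|^2\ge c .
\end{equation}

In both cases the last sum in \eqref{eq:grad} has norm at most $CK^{-1/4}$. In particular, $\nabla_ug_S$ is within $CK^{-1/4}$ of the $u$-part of $G(w)$.

Now take $i\in\{p,q\}$. If $|G_i(w)|<K^{-1/10}$, this coordinate contributes at most $8K^{-1/10}$ to $\gap(G(w);w)$. Otherwise, let $\varsigma$ be the sign of $G_i(w)$. Then $W_{(i,\varsigma)}\ge K^{-1/5}$ and $W_{(i,-\varsigma)}=0$. For large $K$, \eqref{eq:grad} and \eqref{eq:motor} give
\[
\varsigma\,\partial_{w_i}g_S\ge cK^{1/20}-C\ge|G_i(w)| .
\]
This coordinate then contributes no more to $\gap(G(w);w)$ than it does to $\phi_{g_S}$. Altogether,
\[
\gap(G(w);w)\le K^{-5}+CK^{-1/4}+16K^{-1/10},
\]
which is less than $\gamma$ when $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
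Fix $K$ as in Lemma~\ref{lem:game}. Give the minimizing player one more variable $o\in\cC$, and set
\[
f_S=g_S-\kappa\sum_{\text{probes }(\tilde u,\tilde p,\tilde q)}\ \ \sum_{v\text{ with no outgoing edge in }S}\psi(\|\tilde u-\chi_v\|^2)\,\langle\chi_v,o\rangle .
\]
For each probe, at most one term of the inner sum is nonzero. We can therefore choose a universal $\kappa\in(0,1)$ so that the added term changes the first-order gap by at most $K^{-5}/2$. Let $\epsilon_0=\min\{K^{-5}/2,\kappa/8\}$, and let $\dec$ return the index of a codeword nearest to $o$.

Suppose that $\phi_{f_P}\le\epsilon_0$, and write $\theta=\theta(P)$. By Lemmas~\ref{lem:game} and \ref{lem:field}, some probe has $\|\tilde u-\chi_\theta\|\le1/8$. Only $\theta$ lacks an outgoing edge in $P$, so $\nabla_of_P=-\kappa'\chi_\theta$ with $\kappa'\ge\kappa$. Testing against $o'=\chi_\theta$ gives $1-\langle\chi_\theta,o\rangle\le1/8$. Hence $\|o-\chi_\theta\|\le1/2$, which proves (P3). Property (P2) holds with $\cV(z)$ equal to the union of the sets $\cV_0(\tilde u)$ over the $J+1$ probes.

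Locally, $f_S$ is one of finitely many fixed functions of the scalar variables and of the inner products among boundedly many vectors in $\cC$, namely the vector variables and some codewords. These functions have Lipschitz gradients on bounded sets. By the chain rule, $\nabla f_S$ is locally $C$-Lipschitz, and hence globally so on the convex domain. Its entries in the scalar variables are at most $C$ in size. Its part in a vector variable is a combination, with bounded coefficients, of boundedly many vectors in $\cC$. Those entries are thus at most $C/\sqrt k$ in size.

It remains to move the game to $\cK^2$. Each player has at most $3J+4$ vector and scalar variables. Take $k=\lfloor d/(3J+4)\rfloor$, so that $\log V\ge c_0d$, and assign to each variable its own group of $k$ coordinates. A vector variable is $\sqrt{d/k}$ times its group. A scalar variable is $4\sqrt d$ times the average of its group. This defines a linear map of bounded norm from $\cK$ onto each player's domain. Composition with a linear surjection preserves the gap, and the preceding bounds become (P1).
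\end{proof}

\subsection{From the game to data}
Let $\cX=\cY=(D/2)\cK$, $\rho=\epsilon_0/(32C_0^2)$ and $\lambda\in(0,1]$. For a route $P$, define a distribution $\cD_P$ as follows. With probability $1-\lambda$, the sample is a blank symbol $\bot$. Otherwise it is the partial route $S$ obtained by deleting each edge of $P$ independently with probability $\rho$. The loss is
\[
F(z;\bot)=0,\qquad F(z;S)=\frac{\sigma D}{4C_0\sqrt\lambda}\,f_S(2z/D).
\]
By (P1), each partial derivative of $F$ has second moment at most $\sigma^2/(4d)$. Assumption~\ref{ass:smooth} holds with constant $\sigma/D\le L$, and $\|\nabla f\|\le\sigma\le LD$. When $\lambda=1$, the corresponding bounds hold for every sample.

The population function is $f(z)=\frac{\sigma D\sqrt\lambda}{4C_0}\bar f(2z/D)$, where $\bar f=\E f_S$. At most $2C_0$ edges of $P$ touch any set $\cV(z)$. So (P1) and (P2) give $\|\nabla\bar f-\nabla f_P\|\le4\sqrt2C_0^2\rho$ everywhere, and hence $|\phi_{\bar f}-\phi_{f_P}|\le16C_0^2\rho=\epsilon_0/2$. With $c_1=\epsilon_0/(8C_0)$, (P3) yields
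\begin{equation}\label{eq:decode}
\phi_f(z)\le c_1\sigma D\sqrt\lambda\quad\Longrightarrow\quad\dec(2z/D)=\theta(P).
\end{equation}

Set $\tau=V^{-1/4}$. An \emph{erased copy} of $P$ is obtained by deleting each edge independently with probability $\tau$. Let $n_0=\lfloor\log V/(4\log(1/\rho))\rfloor$, so that $\rho^{n_0}\ge\tau$ and $n_0\ge cd$.

\begin{lemma}\label{lem:couple}
If $n\lambda\le n_0/6$, there is a randomized map, independent of $P$, that turns one erased copy of $P$ into $n$ samples whose law is within total variation distance $2^{-n_0}$ of $\cD_P^{\,n}$.
\end{lemma}
\begin{proof}
First draw which samples are not blank. By the Chernoff bound, their number $n'$ exceeds $n_0$ with probability at most $2^{-n_0}$. In that case output only blanks. Otherwise, let $\pi$ be the law on $\{0,1\}^{n'}$ of $n'$ independent Bernoulli$(1-\rho)$ variables, and let $\pi_0$ be the point mass at the zero vector. Since $\pi(0)=\rho^{n'}\ge\tau$, the measure $(\pi-\tau\pi_0)/(1-\tau)$ is a probability distribution. For each edge in the erased copy, draw a vector from this distribution, and put the edge into the samples that the vector indicates. The vectors of all edges of $P$, erased or not, are then independent with law $\pi$.
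\end{proof}

\subsection{The cost of finding the common end}
\begin{lemma}\label{lem:comm}
Let $V$ be large and let $P$ be a uniformly random route. Suppose that any finite number of parties hold erased copies of $P$, independent given $P$. Every protocol of length $B\le V^{1/4}$ outputs $\theta(P)$ with probability at most $10V^{-1/16}$.
\end{lemma}
\begin{proof}
By fixing the random strings, we may assume that the protocol is deterministic and uses exactly $B$ bits. In \emph{experiment $j$}, we choose a uniformly random set $Y$ of $j$ edges of $P$ and remove it from every copy. Let $s_j$ be the probability that the output is $\theta(P)$. We must bound $s_0$.

For $j\ge1$, the graph $P\setminus Y$ consists of a path starting at vertex $1$ and $j$ other paths. Given this graph, all $j!$ orders in which $P$ could traverse the other paths are equally likely. So $\theta(P)$ is uniform over their $j$ last vertices. The inputs depend on $(P,Y)$ only through $P\setminus Y$, and therefore
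\begin{equation}\label{eq:sym}
s_j\le1/j .
\end{equation}

We next compare experiments $j$ and $j+1$, for $0\le j\le V/2-1$. Condition on $P$ and $Y$ in experiment $j$. For a party $i$ and an edge $e\in P\setminus Y$, let $X_{ie}$ indicate that $e$ is erased in copy $i$. These variables are independent Bernoulli$(\tau)$. Experiment $j+1$ is obtained by choosing $e$ uniformly and conditioning on the event that $X_{ie}=1$ for all $i$.

Let $\Pi$ be the transcript, and put $Z_{ie}=\PP(X_{ie}=1\mid\Pi)/\tau$. The inputs that lead to a given transcript form a product set, so the parties' inputs remain independent given $\Pi$. By Bayes' rule, conditioning on the event above multiplies the probability of each transcript by $\prod_iZ_{ie}$. Also $\E Z_{ie}=1$, and for $i\ne i'$,
\[
\E[Z_{ie}Z_{i'e}]=\PP(X_{ie}=X_{i'e}=1)/\tau^2=1 .
\]
The variables $Z_{ie}-1$ are thus orthogonal for fixed $e$, and we may define
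\[
\Delta_e\triangleq\sum_i\E(Z_{ie}-1)^2=\E\Big(\sum_i(Z_{ie}-1)\Big)^2 .
\]

Any nonnegative numbers $Z_i$ satisfy
\[
1-\prod_iZ_i\le\Big|\sum_i(Z_i-1)\Big|+4\sum_i(Z_i-1)^2 .
\]
Indeed, if some $Z_i<1/2$, the right side exceeds $1$. Otherwise, use $\prod_iZ_i\ge1+\sum_i\log Z_i$ and $\log Z_i\ge(Z_i-1)-(Z_i-1)^2$. It follows that the conditioning changes the law of $\Pi$, in total variation, by
\[
\E\Big(1-\prod_iZ_{ie}\Big)_+\le\min\{1,\sqrt{\Delta_e}+4\Delta_e\}\le3\sqrt{\Delta_e}.
\]
This bound has no factor that depends on the number of parties.

Pinsker's inequality bounds the mutual information from below: $I(X_{ie};\Pi)\ge2\tau^2\E(Z_{ie}-1)^2$. Since the $X_{ie}$ are independent, $\sum_{i,e}I(X_{ie};\Pi)$ is at most the entropy of $\Pi$, which is at most $B$. Hence $\sum_e\Delta_e\le B/\tau^2$. Averaging over the at least $V/2$ choices of $e$, and then over $P$ and $Y$, gives
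\[
|s_j-s_{j+1}|\le3\sqrt{2B/(\tau^2V)}\le3\sqrt2\,V^{-1/8}.
\]
Sum this over $j<\lceil V^{1/16}\rceil$ and apply \eqref{eq:sym}. We obtain $s_0\le(1+6\sqrt2)V^{-1/16}\le10V^{-1/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the distributions $\cD_P$ with $\lambda=\min\{1,n_0/(6N)\}$, and let $P$ be uniform. Consider an oracle-assisted protocol of length $B\le e^{cd}$. At most $B$ agents ever act. Given $P$, their data sets are i.i.d., so we may hand out $B$ data sets in the order in which agents first act. This does not change the law of the execution.

We simulate the protocol with $B+8$ parties who hold erased copies. The first $B$ parties generate the data sets by Lemma~\ref{lem:couple}, at a total variation cost of $B2^{-n_0}$. The other eight answer gradient queries. To query $z$, a party announces $\cV(2z/D)$; for a query by the server, this set is already public. The eight helpers then announce all edges of their copies that touch the set. Except with probability $V\tau^8=1/V$, every edge of $P$ is held by some helper. By (P2), the announced edges then determine $\nabla f(z)$ exactly.

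Each step costs at most $C\log V$ bits. So the simulation has length at most $V^{1/4}$ when $c$ is small and $d\ge d_0$. It outputs $\dec(2\hat z/D)$. By \eqref{eq:decode} and Lemma~\ref{lem:comm},
\[
\PP\big(\phi_f(\hat z)\le c_1\sigma D\sqrt\lambda\big)\le10V^{-1/16}+B2^{-n_0}+1/V\le e^{-cd}
\]
for a sufficiently small $c$. Some fixed route $P$ satisfies the same bound. Since $n_0$ is at least a constant multiple of $d$, the theorem follows.
\end{proof}

\subsection{Lower bounds under attack}
\begin{proof}[Proof of Theorem~\ref{thm:list}(ii)]
Choose disjoint sets of agents $A,H_0,\dots,H_\ell$ with $|A|=m_\ell$ and $|H_j|=M-b-m_\ell$. This is possible because $(\ell+1)(M-b)-\ell m_\ell\le M$. Let $\lambda=\min\{1,n_0/(6Nm_\ell)\}$.

Draw a uniform route $P_0$, and give the agents in $A$ samples from $\cD_{P_0}$. Given these samples, draw $P_1,\dots,P_\ell$ independently from the posterior law of $P_0$. Give the agents in $H_j$ fresh samples from $\cD_{P_j}$, and give blanks to any remaining agents. Let everyone follow the protocol on these data.

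The routes $P_0,\dots,P_\ell$ are i.i.d.\ given the samples of $A$. So for each $j$, this experiment has the law of a legitimate execution with distribution $\cD_{P_j}$ and honest set $A\cup H_j$. In that execution, the other $b$ agents read the samples of $A$, draw the other routes from the posterior, and fabricate their data accordingly.

The vertex $\theta(P_1)$ is a guess of $\theta(P_0)$ made from $Nm_\ell$ samples. Apply Lemma~\ref{lem:couple}, and then Lemma~\ref{lem:comm} with one party who announces the guess. The guess is correct with probability at most $10V^{-1/16}+2^{-n_0}$. Since $\ell\le e^{cd}$ with $c$ small, the $\ell+1$ last vertices are distinct with probability at least $1/2$.

On that event, the $\ell$ decoded outputs miss one of these vertices. Hence, for some $j$, they miss $\theta(P_j)$ with probability at least $1/(2\ell+2)$. Fix a value of $P_j$ for which this bound holds, and apply \eqref{eq:decode}.
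\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:byz}(ii)]
It suffices to treat the two terms separately and to use the instance for the larger one. The term $d/m$ is the case $\ell=1$ of Theorem~\ref{thm:list}(ii).

For the other term, assume $b\ge1$ and define $\lambda$ by $(1-\lambda)^N=m/(M-b)$. Then $\lambda\ge\frac12\min\{1,\frac1N\log\frac{M-b}{m}\}$. Let $\chi=d^{-1/2}(1,\dots,1)$ and $F(z;\xi)=\sigma\lambda^{-1/2}\xi\langle\chi,x\rangle$. For a sign $\varsigma$, let $\xi=\varsigma$ with probability $\lambda$, and $\xi=0$ otherwise. Then $\phi_f(z)=\sigma\sqrt\lambda\,(\varsigma\langle\chi,x\rangle+D/2)$. No point has $\phi_f<\sigma D\sqrt\lambda/2$ for both signs.

Choose $\varsigma$ and the Byzantine set uniformly at random. The number $n$ of honest agents with a nonzero sample is binomial with integer mean $b$, so $\PP(n\le b)\ge1/2$ \cite{kaas}. When $n\le b$, a random set of $n$ Byzantine agents draw data sets for the sign $-\varsigma$, each conditioned to contain a nonzero sample. The other Byzantine agents use zeros, and all follow the protocol. Given $n\le b$, the joint law of the $M$ data sets does not depend on $\varsigma$. Thus $\phi_f(\hat z)\ge\sigma D\sqrt\lambda/2$ with probability at least $1/4$. The same holds for some fixed sign and Byzantine set.
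\end{proof}

\subsection{Upper bounds}\label{sec:upper}
We use the following property of the geometric median of means \cite{minsker}. Given $t\ge1$ and $n\ge Ct$ i.i.d.\ vectors of total variance at most $s^2$, it estimates their mean within $Cs\sqrt{t/n}$ with probability at least $1-e^{-t}$.

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
For $0\le j\le j_*=\lceil\frac12\log_2n\rceil$, take a $(2^{-j}\sigma/L)$-net $\cZ_j$ of $\cZ$ with $\log|\cZ_j|\le Cd(\Lambda+j)$. Let $\pi_j$ map each point to a nearest point of $\cZ_j$. Put $t_j=t+j+1+\log|\cZ_j|\le C(j+1)(d\Lambda+t)$.

Estimate $\Phi(z)$ for each $z\in\cZ_0$ by the median of means with parameter $t_0$. For $j\ge1$ and $z\in\cZ_j$, estimate $\Phi(z)-\Phi(\pi_{j-1}z)$ in the same way, with parameter $t_j$. By Assumption~\ref{ass:smooth}, the sampled increments $\Phi(z;\xi)-\Phi(\pi_{j-1}z;\xi)$ have second moment at most $4^{1-j}\sigma^2$. If $n<Ct_j$, use the estimate zero instead, whose error is at most $2^{1-j}\sigma$.

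With probability at least $1-\sum_je^{-t-j-1}\ge1-e^{-t}$, all errors at every level $j$ are at most $C2^{-j}\sigma\sqrt{t_j/n}$. Define $\hat\Phi(z)$ by adding the estimates along the chain $\pi_{j_*}z,\ \pi_{j_*-1}\pi_{j_*}z,\ \dots$ down to $\cZ_0$. The errors sum to at most $C\sigma\sqrt{(d\Lambda+t)/n}$. Finally, $\Phi$ is $L$-Lipschitz, so $\|\Phi(z)-\Phi(\pi_{j_*}z)\|\le\sigma/\sqrt n$.

If only $\Phi$ is $L$-Lipschitz, estimate it directly on the finest net. This gives the value of $\Lambda$ in Remark~\ref{rem:ass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pv}]
With probability at least $1-\delta$, every honest $\hat\Phi_i$ is uniformly within $r$ of $\Phi$. Every honest agent then knows $\phi_f$ to within $2Dr$ everywhere. The function $\phi_f$ is $3LD$-Lipschitz and has a zero, so some net point has $\phi_f\le3Dr$. Hence every honest agent finds a proposal. That proposal has $\phi_f\le7Dr$ and receives at least $M-b>b$ votes. Conversely, a proposal with more than $b$ votes has an honest vote, so it has $\phi_f\le11Dr$. Each agent sends $M$ votes and one net point. The point takes $O(d(\Lambda+\log N))$ bits, because $r\ge\sigma/\sqrt N$.
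\end{proof}

\begin{lemma}\label{lem:od}
Suppose Assumptions~\ref{ass:var} and \ref{ass:smooth} hold and $aN\ge C_1(d\Lambda+t)$. Then \texttt{OD} returns at most $\ell$ points, and with probability at least $1-\delta$ one of them has $\phi_f\le3D\,r(aN,t)$.
\end{lemma}
\begin{proof}
If the family had $\ell+1$ members, the size of their union would be at least
\[
(\ell+1)(M-b)-\binom{\ell+1}{2}(a-1)\ge(\ell+1)(M-b)-\ell^2(a-1)>M ,
\]
where we used $\ell^2(a-1)<\ell(M-b)-b$. This is impossible.

Fix a set $H^*$ of $M-b$ honest agents. By Lemma~\ref{lem:unif} and a union bound, with probability at least $1-\delta$, every $\hat\Phi_A$ with $A\subseteq H^*$ is uniformly within $r$ of $\Phi$. Then $H^*$ is consistent. By maximality, it shares a set $A$ of $a$ agents with some member $H$ of the family. Both $\Psi_H$ and $\Phi$ are within $r$ of $\hat\Phi_A$. So the point returned for $H$ has $\phi_f\le2\sqrt2Dr$.
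\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:list}(i) and \ref{thm:byz}(i)]
Theorem~\ref{thm:list}(i) follows from Lemma~\ref{lem:od}, since $a\ge m_\ell/\ell$ and $\binom{M-b}{a}\le2^M$.

For Theorem~\ref{thm:byz}(i), take $\ell=1$. If $M\le3b$, run \texttt{OD} as stated. Then $a=m$ and $(M-b)/m\ge2$, so
\[
\log\binom{M-b}{m}\le m\log\frac{e(M-b)}{m}\le3m\log\frac{M-b}{m}.
\]
Thus $(d\Lambda+t)/(aN)\le C\Gamma/N$, and Lemma~\ref{lem:od} applies.

If $M\ge3b+1$, form $3b+1$ disjoint groups of $\lfloor M/(3b+1)\rfloor$ agents, and run \texttt{OD} with the groups as agents. At most $b$ groups contain a Byzantine agent. Now $a=b+1$, each estimate pools at least $MN/6$ samples, and $\binom{2b+1}{b+1}\le4^b$. The error is therefore at most
\[
C\sigma D\sqrt{\frac{d\Lambda+b+\log(1/\delta)}{MN}} .
\]
This is at most $C\sigma D\sqrt{\Gamma/N}$, because $m\le M$ and $b/M\le\log\frac{M-b}{m}$. The same comparison shows that $N\ge C\Gamma$ implies the sample-size condition of Lemma~\ref{lem:od}.
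\end{proof}

\section{Conclusion}
We determined the worst-case value of collaboration in smooth nonconvex-nonconcave min-max learning. With subexponential communication, any number of agents with i.i.d.\ data have the same minimax rate as one agent, even with the help of exact gradients. With unrestricted communication the speedup returns, and $b$ Byzantine agents reduce the effective number of agents to $M-2b$. Two questions remain open: the optimal dependence on the accuracy when every sample gradient is bounded, and the optimal dependence on the list size under a Byzantine majority.

\end{document}
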